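# Tight Bounds for Multi-Armed Bandits with Expert Advice and Rare Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the bandit problem with expert advice, McMahan and Streeter [MS09] bound the expected regret by $2.63\sqrt{GS\ln M}$. Here $M$ is the number of experts, $G$ is the reward of the best one, and $S$ measures how much the experts disagree. When rewards are rare, $G$ can be well below $S\ln M$, and the bound is vacuous. We ask what fraction of $G$ can be guaranteed then. For all $G\ge S$ and $M\ge S^2$ we determine the optimal competitive ratio, up to a factor polylogarithmic in the ratio itself. For example, when $G=S$ and $M=S^2$, earlier methods guarantee a ratio of order $S$, while the optimal ratio is
$$\exp\Big((1+o(1))\sqrt{\tfrac12\ln S\,\ln\ln S}\Big).$$
Our algorithm uses a subroutine that explores according to a logarithmic mean. For fixed $S$ and many experts, the subroutine's guarantee is exactly optimal. In that limit, learning starts to pay precisely at $G=S\ln M/\ln S$.

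## 1 Introduction

In a bandit problem with expert advice, each of $M$ experts recommends a distribution over actions on every round. The algorithm picks one action and sees only that action's reward. McMahan and Streeter [MS09] showed that agreement among the experts makes this easier: the number of actions in the bound for EXP4 [ACBFS02] can be replaced by a parameter $S$ that is often much smaller.

Their bound depends on the best expert's total reward $G$ and not on the number of rounds. This suits advertising, where most rounds pay nothing. But the bound says nothing until $G$ exceeds a multiple of $S\ln M$. Below that point one can still earn $G/S$, by ignoring all feedback and sampling from the exploration distribution of [MS09]. It seems not to have been asked how much more can be guaranteed.

We show that much more is possible. With polynomially many experts and $G=S^{1-o(1)}$, one can guarantee $G^{1-o(1)}$. Our algorithm, Scout, mostly samples blindly. If rewards are plentiful, this earns enough. If they are scarce, each reward observed is strong evidence about which expert is best. A short run of luck then makes the rest of the problem easy, and such a run is likely enough to dominate the expected reward. A matching impossibility result shows that this balance is the right one.

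| Algorithm | Guaranteed expected reward | Value at $G=S$, $M=S^2$ |
|---|---|---|
| NEXP [MS09] | $G-2.63\sqrt{GS\ln M}$ | vacuous |
| Blind play | $G/S$ | $1$ |
| Scout | Theorem 5 | $S\exp\big(-(1+o(1))\sqrt{\frac12\ln S\ln\ln S}\big)$ |
| Limit for any algorithm | Theorem 7 | the same |

*Table 1: Guarantees when the best expert earns $G$.*

Section 2 states the problem and the main result, and Section 3 works out its consequences. Section 4 covers related work. Section 5 analyzes our algorithms, and Section 6 proves that they are optimal.

## 2 Preliminaries

We use the model of [MS09]. An instance has a finite action set and $T$ rounds. Round $t$ has rewards $r_t(a)\in[0,1]$ and recommended distributions $e_{1,t},\dots,e_{M,t}$, all fixed in advance. The algorithm sees the current recommendations, plays $a_t$, and observes $r_t(a_t)$. Let
$$G_i=\sum_t e_{i,t}\cdot r_t,\qquad G_{\rm OPT}=\max_iG_i,\qquad G_{\rm ALG}=\sum_t r_t(a_t),$$
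$$\bar e_t(a)=\max_i e_{i,t}(a),\qquad s_t=\sum_a\bar e_t(a).$$
For deterministic experts, $s_t$ counts the different actions recommended. We drop the subscript $t$ within a round, and write $\mathrm e$ for Euler's number.

On receiving reward $r$, our algorithms toss a coin and declare a *click* with probability $r$. Thus the expected number of clicks equals the expected reward.

Define
$$V(G,S,M)=\sup_{\text{algorithms}}\ \inf_{\text{instances}}E[G_{\rm ALG}],\qquad \rho=\frac{G}{V(G,S,M)},$$
where the infimum is over instances of any length with $M$ experts, $\max_ts_t\le S$ and $G_{\rm OPT}\ge G$. The algorithm knows $G$, $S$ and $M$. We call $\rho$ the optimal competitive ratio.

*Blind play* draws $a_t$ from $\bar e_t/s_t$. Since $\bar e_t/s_t\ge e_{i,t}/S$ for every $i$, it earns at least $G/S$. Hence $1\le\rho\le S$.

**Our Main Result** Put
$$h=G/S,\qquad L=\ln(M/S),\qquad \psi(y)=y\ln y-y+1.$$
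Let $y>1$ be the unique solution of $y\psi(y)=L/h^2$, and set
$$x=h\psi(y)=\frac{L}{hy},\qquad z=\min\{x,\ln S\}.\tag{1}$$

**Theorem 1** *There is an absolute constant $C$ such that, for all integers $S\ge2$, $M\ge S^2$ and $G\ge1$,*
$$|\ln\rho-z|\le C\ln(2+z+S/G).$$
*In particular, for $G\ge S$ the ratio is $\mathrm e^z$ up to a factor $(2+z)^{O(1)}$.*

Equation (1) has the following informal meaning. Blind play catches a roughly Poisson number of the best expert's clicks, with mean $h$. It catches $hy$ of them with probability about $\mathrm e^{-h\psi(y)}$. If blind play earns less than $G\mathrm e^{-x}$, then each caught click narrows the field of candidates by a factor of about $\mathrm e^x$. So $L/x$ caught clicks reduce $M$ candidates to $S$. Equation (1) equates the probability of this event with $\mathrm e^{-x}$.

**Comparison to Previous Bounds** The sharpest agreement-dependent regret bounds we know replace $S$ by a chi-squared capacity [ECMR24] and improve the logarithm [CEEO24]. For deterministic experts with $s_t=S$ they have order $\sqrt{TS\ln(\mathrm eM/S)}$. Since $T\ge G$, they too are vacuous when $h\ll L$.

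With $S$ actions, that order is the minimax regret against adaptive adversaries [Kal14, Ito24, CIM25]. As noted in [CIM25], the regret on shorter horizons is $\Theta(T)$. This says that a constant fraction of the available reward is lost, but does not say how much remains.

## 3 Applications

**Polynomially Many Experts** Discretizing a low-dimensional family of policies, as suggested in [MS09], can produce $M=S^k$ experts. There are then three regimes.

**Corollary 2** *Fix an integer $k\ge2$, let $M=S^k$, and let $S\to\infty$.*

*(a) If $h=\Omega(L)$, then $\rho=O(1)$.*

*(b) If $\sqrt L\ll h\ll L$, then $\ln\rho\sim L/h$.*

*(c) If $S^{-o(1)}\le h\ll\sqrt L$, then $\ln\rho\sim\sqrt{L\ln(\sqrt L/h)}$.*

**Proof:** Part (a) follows from $x\le L/h$. In (b) we have $y\to1$, so $x\sim L/h$. In (c) we have $y\to\infty$ and $y^2\ln y\sim L/h^2$. Hence $\ln y\sim\ln(\sqrt L/h)$ and $x^2=L^2/(hy)^2\sim L\ln y$. In both (b) and (c), $x=o(\ln S)$ and the error term of Theorem 1 is $o(x)$. ■

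The example in the abstract is the case $k=2$, $h=1$.

**Advertising with Few Clicks** Take $S=20$ and $M=1000$, as in Table 1 of [MS09], and suppose the best scheme earns 500 clicks. The bound for NEXP allows a regret of 691. Theorem 3 below, with $u=0.07$, guarantees 221 clicks in expectation.

**The Classical Problem** Our hard instances use deterministic experts and exactly $S$ actions. Theorem 1 therefore also holds for the setting of [ACBFS02], with $S$ read as the number of actions.

## 4 Related Work

With full information, Vovk [Vov98] characterized the achievable guarantees that consist of a multiple of the best expert's loss plus a multiple of $\ln M$. Theorems 3 and 8 give a result of this kind for rewards under bandit feedback. The weight update in Theorem 3 is the Soft-Bayes update [OLL17], an instance of Prod [CMS07], applied only on clicks. What we add is the sampling distribution that makes it optimal.

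Filmus et al. [FHMM24] give horizon-free mistake bounds for bandit classification. Their setting has one correct label per round. In ours, many actions may pay at once, and the hard instances rely on this.

Scout borrows two ideas. One is the halving principle for list prediction: an error made with a long list is very informative (see [MSTY23]). The other is to use the successes of blind guessing to prepare a cheaper second stage, as Erez et al. [ECKMM24] do for i.i.d. classification.

Planting a good expert among random ones is a standard construction; see [Ito24, CIM25]. Our analysis of it resembles soft-covering arguments [Wyn75]. Because the reward is carried by rare events, we need to control very small probabilities of success.

## 5 Algorithms and Analysis

**Exploration by Logarithmic Means** Let $\tilde p$ be the weighted average of the recommendations. NEXP plays a pointwise maximum of multiples of $\tilde p$ and $\bar e$. The algorithm in Figure 1 instead plays in proportion to the logarithmic mean of $\tilde p$ and $\tilde p+u\bar e$. For later use, we allow each recommendation to be a nonnegative vector with sum *at most* 1. On rounds with $s_t=0$ the algorithm plays arbitrarily and makes no update, and we omit those rounds from sums.

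> **Algorithm LogMean$(u)$**
>
> Set $w_i=1$ for all $i$. On each round:
>
> 1. Let $W=\sum_iw_i$ and $\tilde p=\sum_iw_ie_i/W$.
> 2. Among the actions with $\bar e(a)>0$, play $a$ with probability proportional to $\phi(a)=\bar e(a)\big/\ln\big(1+u\,\bar e(a)/\tilde p(a)\big)$.
> 3. On a click, multiply each $w_i$ by $1+u\,e_i(a)/\tilde p(a)$.

*Figure 1: Algorithm LogMean.*

**Theorem 3** *For every $u>0$ and every expert $i$, LogMean$(u)$ satisfies*
$$\ln(1+u)\,E[G_{\rm ALG}]\ \ge\ \sum_t\frac{\ln(1+us_t)}{s_t}\;e_{i,t}\cdot r_t\ -\ \ln M.$$

**Proof:** Fix a round and let $Z=\sum_a\phi(a)$. We have
$$\phi(a)=\frac1u\int_0^1\tilde p(a)^{1-\theta}\big(\tilde p(a)+u\bar e(a)\big)^\theta\,d\theta.$$
Hölder's inequality and $\sum_a\tilde p(a)\le1$ give
$$Z\le\frac1u\int_0^1(1+us)^\theta\,d\theta=\frac{s}{\ln(1+us)}.$$
By concavity of the logarithm,
$$\ln\Big(1+\frac{ue_i(a)}{\tilde p(a)}\Big)\ge\frac{e_i(a)}{\bar e(a)}\ln\Big(1+\frac{u\bar e(a)}{\tilde p(a)}\Big)=\frac{e_i(a)}{\phi(a)}.$$
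A click on $a$ has probability $r(a)\phi(a)/Z$. So the conditional expected increase of $\ln w_i$ is at least $e_i\cdot r/Z$.

Each update multiplies $W$ by exactly $1+u$. At the end of the game, therefore,
$$\ln w_i\le\ln W\le\ln M+\ln(1+u)\cdot(\text{number of clicks}).$$
Taking expectations proves the theorem. ■

**Corollary 4** *Suppose $s_t\le S$ for all $t$.*

*(a) LogMean$(1/S)$ has $E[G_{\rm ALG}]\ge G_{\rm OPT}/2-S\ln M$.*

*(b) $\ln\rho\le1+(\ln M)/h$.*

*(c) If $S>1$ and $G_{\rm OPT}\le G$, then a suitable $u$ gives expected regret at most $\sqrt{2(S-1)G\ln M}$.*

**Proof:** The function $\ln(1+us)/s$ decreases in $s$, so $s_t$ may be replaced by $S$ in Theorem 3. For (a), use $\ln(1+u)\le u$ and $\ln2\ge1/2$. For (b), choose $1+uS=\exp(1+(\ln M)/h)$. The right side of Theorem 3 is then at least $h$, so $V\ge h/u$ and $\rho\le uS$.

For (c), put $\eta=\ln(1+u)$ and $f(\eta)=\ln(1+S(\mathrm e^\eta-1))$. Then $f(0)=0$, $f'(0)=S$, $1\le f'\le S$ and $f''=-f'(f'-1)$. Hence $f(\eta)\ge S\eta-S(S-1)\eta^2/2$. The regret is at most $\eta(S-1)G/2+(\ln M)/\eta$, and we optimize over $\eta$. ■

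**Scouting** When $h$ is constant, Theorem 3 is far from optimal for polynomially many experts. Scout, shown in Figure 2, clips the recommendations so that their disagreement is at most a small number $K$, and runs LogMean on the clipped advice. Meanwhile it plays blindly to find experts whose rewards are being clipped away, and raises their weights.

> **Algorithm Scout$(\epsilon,K,\beta)$**
>
> Set $w_i=1$ for all $i$. Start a copy of LogMean$(1/K)$, with its own separate weights.
>
> On each round, let $W=\sum_iw_i$, $\tilde p=\sum_iw_ie_i/W$ and $e_i'(a)=\min\{e_i(a),K\tilde p(a)\}$. Then choose one of three options, independently of the past:
>
> - *Harvest*, with probability $\epsilon$. Play one round of LogMean with the advice $e'_1,\dots,e'_M$.
> - *Scout*, with probability $(1-\epsilon)s/S$. Play $a\sim\bar e/s$, and draw $U$ uniformly from $(0,\bar e(a)]$. If there is a click and $U>K\tilde p(a)$, *promote* each expert with $e_i(a)\ge U$ by multiplying $w_i$ by $\beta$.
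> - Otherwise, play any action and update nothing.

*Figure 2: Algorithm Scout. A round takes time linear in the size of the advice.*

**Theorem 5** *Let $1\le S\le M$, $G\le S\ln M$ and $0<\epsilon\le1/4$. Let $n$ be an integer with $1\le n\le\min\{\epsilon G,\ln M\}$. Set*
$$K=\frac{\epsilon^2G}{16\ln M},\qquad\beta=\mathrm e\Big(\frac MK\Big)^{1/n},\qquad P=\Pr\big[{\rm Poisson}((1-3\epsilon)h)\ge n\big].$$
*On every instance with $\max_ts_t\le S$ and $G_{\rm OPT}\ge G$, Scout satisfies*
$$E[G_{\rm ALG}]\ge\min\Big\{\frac{\epsilon^2GP}{16},\ \ \frac12\Big(\frac{nK}\beta-\ln\frac4P\Big)\Big\}.$$

**Proof:** Let $*$ denote a best expert and put $b=\ln(4/P)$. Since $K\le M$, we have $\beta\ge1$.

*Step 1: we may assume that scouting clicks are few.* Let $X$ be the number of clicks on scouting rounds. Then $E[G_{\rm ALG}]\ge E[X]$, so we are done unless
$$2E[X]+b\le nK/\beta.$$
Assume this inequality. It implies $b\le K\ln M=\epsilon^2G/16$. The instance is fixed in advance, so $X$ is a sum of independent indicators and $E[\mathrm e^X]\le\mathrm e^{2E[X]}$. By Markov's inequality,
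$$\Pr[X>nK/\beta]\le P/4.\tag{2}$$

*Step 2: $n$ promotions suffice.* The experts promoted on one round hold a fraction at most $\tilde p(a)/U<1/K$ of the weight. So each scouting click multiplies $W$ by at most $\mathrm e^{\beta/K}$. If $X\le nK/\beta$, then $W\le M\mathrm e^n$ throughout the game. In that case, once $*$ has been promoted $n$ times,
$$w_*\ge\beta^n=M\mathrm e^n/K\ge W/K.$$
From then on $K\tilde p\ge e_*$, so the advice of $*$ is never clipped again.

*Step 3: with probability at least $P$, a good part of the reward is not clipped away before then.* Let $d_t=(e_{*,t}-e'_{*,t})\cdot r_t\in[0,1]$. This quantity is determined by the earlier rounds. Given those rounds, $*$ is promoted on round $t$ with probability exactly
$$\frac{1-\epsilon}S\sum_ar_t(a)\big(e_{*,t}(a)-K\tilde p_t(a)\big)_+=\gamma d_t,\qquad\text{where }\gamma=\frac{1-\epsilon}S.$$

Let $D_j$ be the sum of $d_t$ over the rounds after the $(j-1)$-th promotion of $*$, up to and including the $j$-th. The sum runs to $T$ if there is no $j$-th promotion, and it is empty if there is no $(j-1)$-th. Starting from the $(j-1)$-th promotion, the process
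$$\mathbf 1\{\text{no further promotion of }*\text{ yet}\}\cdot\exp\Big(\gamma\sum d_t\Big)$$
is a nonnegative supermartingale, because $(1-v)\mathrm e^v\le1$. The round of the next promotion contributes at most 1 to $D_j$. The maximal inequality therefore gives
$$\Pr[D_j>1+\tau\mid\text{history up to the }(j-1)\text{-th promotion}]\le\mathrm e^{-\gamma\tau}\qquad(\tau\ge0).$$

It follows that $D=D_1+\dots+D_n$ is stochastically dominated by $n+\Gamma$, where $\Gamma$ is the $n$-th arrival time of a Poisson process of rate $\gamma$. Since $n\le\epsilon G$,
$$\Pr[D\le(1-\epsilon)G]\ge\Pr[\Gamma\le(1-2\epsilon)G]\ge P.\tag{3}$$

*Step 4: harvesting.* Let $G'=\sum_te'_{*,t}\cdot r_t$, and let $G''$ be the same sum over harvest rounds only. Each term $g\in[0,1]$ is determined before the type of its round is drawn, and $1-\epsilon+\epsilon\mathrm e^{-g}\le\mathrm e^{-\epsilon g/2}$. Thus $E[\exp(\epsilon G'/2-G'')]\le1$, and
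$$\Pr[G''<\epsilon G'/2-b]\le P/4.\tag{4}$$

With probability at least $P/2$, the event in (3) occurs and those in (2) and (4) do not. By Step 2 we then have $G'=G_*-D\ge\epsilon G$, and so $G''\ge7\epsilon^2G/16$.

Now condition on the types of all rounds and on everything that happens in scouting rounds. These are independent of the randomness of the copy of LogMean. They fix an instance for that copy, in which $*$ earns $G''$ and $\sum_a\max_ie'_{i,t}(a)\le K$. On the event above, Corollary 4(a) shows that the copy's conditional expected reward is at least
$$G''/2-K\ln M\ge\epsilon^2G/8.$$
Rewards are nonnegative, so $E[G_{\rm ALG}]\ge\epsilon^2GP/16$. ■

## 6 Optimality

**Planted Instances** There are $S$ actions. On each round, expert $i$ recommends an independent uniformly random action $a_{i,t}$. An expert $I$ is chosen uniformly at random. Given these choices, the rewards are independent Bernoulli variables, with mean $\lambda_1$ at $a_{I,t}$ and mean $\lambda_0$ at every other action.

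Fix an algorithm. Let $m_t=\mathbf 1\{a_t=a_{I,t}\}$ and $c_t=r_t(a_t)$, and define
$$\mathcal H_t=(m_j,c_j)_{j\le t},\qquad\pi_t=\Pr[m_t=1\mid\mathcal H_{t-1}].$$
For a reference rate $\lambda\in(0,1)$, let
$$\Lambda_t=\prod_{j\le t}\Big(\frac{\lambda_{m_j}}\lambda\Big)^{c_j}\Big(\frac{1-\lambda_{m_j}}{1-\lambda}\Big)^{1-c_j}.$$
The next lemma says that, until $\Lambda_t$ is large, the algorithm agrees with the planted expert about as often as blind play would.

**Lemma 6** *For every $t$, $H>0$ and $\delta\in(0,1]$,*

*(a) $E\big[\,|\pi_t-1/S|\cdot\mathbf 1\{\Lambda_{t-1}\le H\}\big]\le\sqrt{H/M}$,*

*(b) $E\big[(\pi_t-(1+\delta)/S)_+\cdot\mathbf 1\{\Lambda_{t-1}\le H\}\big]\le H\ln S/(\delta M)$.*

**Proof:** Let $E_0$ refer to the model with the same advice but with all rewards independent Bernoulli$(\lambda)$. Define $\mathcal H^i_t$ and $\Lambda^i_t$ with expert $i$ in place of $I$. Given $I=i$, the law of everything the algorithm has seen or done up to choosing $a_t$ has density $\Lambda^i_{t-1}$ with respect to this model.

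Let $F$ be a function of $\mathcal H_{t-1}$, with $|F|\le1$, that vanishes when $\Lambda_{t-1}>H$. For a constant $q$, put
$$\omega_i=\Lambda^i_{t-1}F(\mathcal H^i_{t-1}),\qquad Y_a=\sum_i\omega_i\big(\mathbf 1\{a_{i,t}=a\}-q\big).$$
Then
$$E[(\pi_t-q)F]=E[(m_t-q)F]=\frac1ME_0[Y_{a_t}]\le\frac1ME_0\big[\max_aY_a\big].$$
The weights $\omega_i$ are independent of the advice on round $t$, and $|\omega_i|\le H$.

For (a), take $q=1/S$ and let $F$ be the sign of $\pi_t-q$ on $\{\Lambda_{t-1}\le H\}$. Since $E_0[\Lambda^i_{t-1}]=1$,
$$E_0\big[\max_aY_a\big]\le\Big(\sum_aE_0[Y_a^2]\Big)^{1/2}\le\Big(\sum_iE_0[\omega_i^2]\Big)^{1/2}\le\sqrt{HM}.$$

For (b), take $q=(1+\delta)/S$ and $F=\mathbf 1\{\pi_t>q,\ \Lambda_{t-1}\le H\}$. The inequality $\mathrm e^\theta-1\le(1+\delta)\theta$ for $0\le\theta\le\delta$ gives $E_0[\exp(\delta Y_a/H)]\le1$ for each $a$. By Jensen's inequality, $E_0[\max_aY_a]\le H\ln S/\delta$. ■

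We can generate the law of $\mathcal H_T$ from independent uniform variables $U_t,U'_t\in[0,1]$ by setting
$$m_t=\mathbf 1\{U_t\le\pi_t\},\qquad c_t=\mathbf 1\{U'_t\le\lambda_{m_t}\}.\tag{5}$$
Since $G_{\rm ALG}=\sum_tc_t$, this representation is enough to bound the algorithm's reward.

**Theorem 7** *For all integers $S\ge2$ and $G,n\ge1$, and all $\delta\in(0,1]$,*
$$\frac1\rho\le\frac2S+\Pr\Big[{\rm Binomial}\Big(G,\frac{1+\delta}S\Big)\ge n\Big]+2\Big(\frac{G\ln S}{\delta M}\Big)^{1/n}.$$

**Proof:** Let $\lambda=(G\ln S/(\delta M))^{1/n}$. We may assume $\lambda<1$. Use the planted instance with $T=G$, $\lambda_1=1$ and $\lambda_0=\lambda$. Then $G_{\rm OPT}=G$ always, and $\Lambda_t=\lambda^{-(m_1+\dots+m_t)}$.

Put $H=\lambda^{1-n}$ and $m'_t=\mathbf 1\{U_t\le(1+\delta)/S\}$. Let $B$ be the event that some round has both $\Lambda_{t-1}\le H$ and $m_t>m'_t$. By Lemma 6(b),
$$\Pr[B]\le GH\ln S/(\delta M)=\lambda.$$
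If $B$ fails and $\sum_tm'_t<n$, then induction on $t$ gives $m_t\le m'_t$ on every round. Hence
$$E\Big[\sum_tm_t\Big]\le\frac{2G}S+G\Pr\Big[\sum_tm'_t\ge n\Big]+G\lambda.$$
Rounds with $m_t=0$ add at most $G\lambda$ to the expected reward. Some fixed instance gives the algorithm no more than this average. ■

**Proof of Theorem 1:** Let $N=hy$ and $Q=2+x+1/h$. We prove
$$\text{(i)}\ \ 1/\rho\le2/S+Q^{O(1)}\mathrm e^{-x},\qquad\qquad\text{(ii)}\ \ \rho\le Q^{O(1)}\mathrm e^x.$$
Together with $\rho\le S$, these imply the theorem. For the case $x>z$, note that $Q\le(2+z+1/h)(1+x-z)$, and that any fixed power of $1+x-z$ is $O(\mathrm e^{x-z})$.

The inequalities $y-2\le\psi(y)\le y\ln y$ and $M\ge S^2$ give
$$y\le Q^2,\qquad \frac xN\le2\ln Q,\qquad\ln S\le L=Nx,\qquad\ln M\le2Nx.\tag{6}$$
If $N<16$, then $x$ and $\ln S$ are both $O(\ln Q)$, and (i) and (ii) follow from $1\le\rho\le S$. So assume $N\ge16$.

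*Proof of (i).* Apply Theorem 7 with $\delta=1/Q$ and $n=\lceil(1+\delta)N\rceil$. By the Chernoff bound, the binomial term is at most $\mathrm e^{-(1+\delta)h\psi(y)}\le\mathrm e^{-x}$. By (6) and $h\le N$,
$$\frac Ln\ge x\Big(1-\delta-\frac1N\Big)\ge x-1-2\ln Q,\qquad\frac{G\ln S}{\delta M}=\mathrm e^{-L}hQ\ln S\le\mathrm e^{-L}(NQ)^2.$$
Since $(NQ)^{2/n}\le2Q$, the last term in Theorem 7 is at most $4\mathrm eQ^3\mathrm e^{-x}$.

*Proof of (ii).* If $x<16$, then $\psi(y)/y=x/N<1$, so $y<\mathrm e^2$. Corollary 4(b) and (6) then give $\ln\rho\le1+2xy=O(1)$.

Now let $x\ge16$, and let $C_0\ge3$ be a large constant. Because $\rho\le S$, we may assume $S>Q^{C_0}\mathrm e^x$. Then $G=hS>Q^{C_0-1}\mathrm e^x$.

Run Scout with $\epsilon=1/x$ and $n=\lfloor(1-4\epsilon)N\rfloor$. The hypotheses of Theorem 5 hold: both $h$ and $n$ are at most $N\le\ln M$, and $n\le hQ^2\le\epsilon G$. Since $4\epsilon+1/N\le1/2$, we have $n\ge N/2$ and
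$$L/n\le x(1+8\epsilon+2/N)\le x+8+4\ln Q.$$
By (6),
$$\frac MK=\frac{16x^2\mathrm e^L\ln M}h\le32Q^5\mathrm e^L,\qquad nK\ge\frac G{64x^3}.$$
Therefore
$$nK/\beta\ge Q^{-O(1)}G\mathrm e^{-x},\tag{7}$$
where the exponent of $Q$ does not depend on $C_0$.

We next show that $P\ge\mathrm e^{-x-1}/\sqrt x$. Let $\mu=(1-3\epsilon)h$. If $n\le\mu$, then $P\ge1/2$, because a Poisson variable with integer mean $n$ has median $n$. Otherwise, each integer $j\in[n,(1-3\epsilon)N]$ satisfies $1<j/\mu\le y$. The bound $j!\le\mathrm e\sqrt j\,(j/\mathrm e)^j$ gives
$$\Pr[{\rm Poisson}(\mu)=j]\ge\frac{\mathrm e^{-\mu\psi(j/\mu)}}{\mathrm e\sqrt j}\ge\frac{\mathrm e^{-x-1}}{\sqrt N}.$$
There are at least $\max\{1,\epsilon N\}\ge\sqrt{\epsilon N}$ such integers, which proves the claim.

In particular, $\ln(4/P)\le2x$. For $C_0$ large enough, (7) gives $nK/\beta\ge4x$. Both terms in Theorem 5 are then at least $Q^{-O(1)}G\mathrm e^{-x}$. ■

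**The Exact Value for Many Experts** When $S$ is fixed and $M$ grows, LogMean alone is optimal.

**Theorem 8** *For every integer $S\ge2$ and every $g>0$,*
$$\lim_{M\to\infty}\frac{V(g\ln M,S,M)}{\ln M}=v(g),\qquad\text{where}\quad v(g)=\sup_{u>0}\frac{(g/S)\ln(1+uS)-1}{\ln(1+u)}.$$
*This limit equals the guarantee $g/S$ of blind play if and only if $g\le S/\ln S$.*

**Proof:** Theorem 3 shows that the ratio is at least $v(g)$ for every $M\ge2$. Letting $u\to\infty$ gives $v(g)\ge g/S$. The inequality is strict exactly when $(g/S)\ln\frac{1+uS}{1+u}>1$ for some $u$, that is, when $g>S/\ln S$.

For the converse, write ${\rm kl}$ for the Bernoulli relative entropy. Call $\xi\in(1/S,1)$ *admissible* if $g\,{\rm kl}(\xi\|1/S)<S\xi$. Fix an admissible $\xi$, and take $g'>g$ for which the same inequality holds. For a small constant $\lambda$, use the planted instance with
$$\lambda_1=S\xi\lambda,\qquad\lambda_0=\frac{S(1-\xi)}{S-1}\lambda,\qquad T=\Big\lceil\frac{g'\ln M}{\lambda_1}\Big\rceil.$$

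Compare the process (5) with the *ideal* process that uses the same uniform variables but replaces $\pi_t$ by $1/S$. In the ideal process $E[c_t]=\lambda$, and $\ln\Lambda_t$ has bounded i.i.d. increments with mean
$$\iota=\frac1S\,{\rm kl}(\lambda_1\|\lambda)+\frac{S-1}S\,{\rm kl}(\lambda_0\|\lambda)=\lambda\,{\rm kl}(\xi\|1/S)+O(\lambda^2).$$
For small enough $\lambda$, there is an $\epsilon>0$ such that $T\iota\le(1-2\epsilon)\ln M$ for all large $M$.

Put $H=M^{1-\epsilon}$. By Kolmogorov's inequality, the ideal process has $\max_t\Lambda_t\le H$ with probability $1-o(1)$. By Lemma 6(a), the probability that the two processes first differ on a round with $\Lambda_{t-1}\le H$ is at most $TM^{-\epsilon/2}=o(1)$. So they coincide with probability $1-o(1)$, and
$$E[G_{\rm ALG}]\le T\lambda+o(T),$$
uniformly over algorithms.

The planted expert earns at least $g\ln M$ with probability $1-o(1)$. Conditioning on this event and then letting $g'\downarrow g$ shows that the upper limit is at most $g/(S\xi)$.

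The same bound holds when $\xi$ is the supremum of the admissible values. If this supremum is 1, the bound is $g/S\le v(g)$. Otherwise $g\,{\rm kl}(\xi\|1/S)=S\xi$. In that case define $u$ by $1+u=(1-1/S)/(1-\xi)$. Then $1+uS=S\xi(1+u)$, so
$${\rm kl}(\xi\|1/S)=\xi\ln(1+uS)-\ln(1+u).$$
Multiplying by $g/(S\xi)$ and rearranging gives
$$\frac g{S\xi}=\frac{(g/S)\ln(1+uS)-1}{\ln(1+u)}\le v(g).\qquad■$$

## 7 Conclusions

We have determined how much reward can be guaranteed with expert advice when rewards are too rare for regret bounds to apply. For $G\ge S$ and $M\ge S^2$, Equation (1) gives the optimal ratio up to a factor polylogarithmic in that ratio. For fixed $S$ and many experts, Theorem 8 gives the exact limit.

The results have two limitations. First, when $G\le S^{1-c}$ for a constant $c>0$, the error term in Theorem 1 has the same order as $\ln S$. Theorems 5 and 7 still give bounds there, but we have not found the exact exponent of the ratio.

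Second, our guarantees concern expected reward, as in [MS09], and this restriction is necessary. Take $G=S$ and $M=S^2$, and fix $n$. The proof of Theorem 7 with $\delta=1$, together with Markov's inequality, shows that on the planted instance every algorithm earns at most $S^{1-1/n+o(1)}$ with probability at least $1-2^n/n!-o(1)$. So the optimal expected reward of $S^{1-o(1)}$ must come from rare runs of luck.
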